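\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Regional source localization without vanishing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $N$ sensors must decide which of $N$ planar regions holds a source,
using powers corrupted by lognormal shadowing of variance $\sigma^2$. Dandach
and Bullo showed that, on a fixed network, the MAP decision becomes correct as
$\sigma\to0$. We show that the noise need not vanish. In a growing network of
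fixed density, one reading per sensor gives almost sure convergence for every
$\sigma$, and we find the exact error exponent. For convex regions of comparable
size we compute the average probability of error to first order, uniformly in
the network size. It tends to zero if and only if $\sigma^2/\ln N\to0$. With
limited communication the number of neighbors takes the place of $N$. Finally,
we prove that the least probability of error over all sensor positions and all
equal-area partitions is asymptotic to
$2\cdot12^{1/4}\sigma/(\pi\beta\sqrt{\ln N})$, where $\beta$ is the path loss
exponent. Hexagonal regions attain this value.
\end{abstract}

\section{Introduction}

\subsection{Problem description and motivation}
In regional localization each of $N$ sensors is in charge of one region $W_i$ of
an environment $C$, and the task is to name the region in which a source $s$
lies. The problem was formulated in \cite{DB09} and solved there by maximum a
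posteriori (MAP) testing. The main result of that paper is that, given three
non-collinear sensors, every wrong hypothesis is eliminated with probability
tending to one as the noise variance tends to zero.

Small noise is obtained in \cite{DB09} by averaging independent readings.
Shadowing, however, is caused by obstacles, and for a static source it need not
change from one reading to the next. We therefore ask how much noise MAP
tolerates with one reading per sensor. Enlarging the network is not an obvious
remedy, since each new sensor is farther from the source and brings a new
hypothesis with it. Nevertheless it overcomes any fixed level of noise.

\subsection{Literature review}
The closest work is \cite{DB09} and its sequel \cite{DB13}, which develops
sequential tests. Both keep the network fixed and rely on repeated measurements.
The problem of choosing the sensor positions and regions that minimize the
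probability of error is raised at the end of \cite{DB09}.

Other convergence results accumulate data near the source. Hu et al.\ \cite{Hu}
prove consistency and efficiency of maximum likelihood when a growing number of
measurements is taken in a bounded set. Vempaty et al.\ \cite{VHV} detect the
correct region at a fixed noise level from quantized data, provided that the
number of sensors per region diverges. Here that number stays equal to one.
Error formulas for rules that select the strongest readings appear in \cite{BP}.
The logarithm on which our results rest is visible in the Cram\'er--Rao analysis
of Huang et al.\ \cite{HL} for anchors in an annulus. That analysis is local and
gives no upper bound on the error of a test.

Several of our techniques are borrowed. Lemma~\ref{L-LR} follows the likelihood
ratio method of \cite{IH}. Theorem~\ref{T-law} is a statistical counterpart of
the relation between heat flow and perimeter \cite{Le}. Lemma~\ref{L-grad} uses
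the Gaussian gradient bound of \cite{BL}, which Neeman \cite{Ne} applied to
estimate surface area, and a change of variable familiar from phase transitions
\cite{Mo}. The number $12^{1/4}$ comes from the honeycomb theorem of Hales
\cite{Ha}.

\subsection{Contributions}
Consider a sensor that has access to $m$ readings. First, under a geometric
regularity assumption, we show that it errs with probability at most
$Km^{-c\delta^2/\sigma^2}$ when the source is at depth $\delta\le1$ in its
region (Theorem~\ref{T-elim}). The bound holds for all $m\ge3$ and all
$\sigma>0$, and does not depend on $N$. The limit studied in \cite{DB09} is the
case of fixed $m$ and $\sigma\to0$. Second, for fixed $\sigma$ and $m\to\infty$
we prove almost sure convergence and identify the exact power of $m$
(Theorem~\ref{T-as}). Third, for convex regions we express the average error, to
first order, as a weighted length of the boundaries between regions. This gives
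a necessary and sufficient condition for convergence (Theorem~\ref{T-law}).
Fourth, we solve the design problem of \cite{DB09}, with the exact leading
constant, for large networks of equal-area regions (Theorem~\ref{T-opt}). The
lower bound there assumes nothing about the sensor positions or the shapes of
the regions.

\subsection{Paper organization}
Section~\ref{S-form} sets up the model and Section~\ref{S-prel} collects its
geometric properties. Convergence is proved in Section~\ref{S-conv}.
Sections~\ref{S-law} and~\ref{S-opt} compute and then minimize the probability
of error. Section~\ref{S-conc} discusses limitations. Two geometric proofs are
deferred to the appendix.

\section{Problem formulation}\label{S-form}
We write $B(y,r)$ for a closed disc and $|W|$ for the area of a set $W$. The
standard normal density, distribution function and tail are $\varphi$, $\Phi$
and $Q=1-\Phi$. Recall that $\int_0^\infty Q=1/\sqrt{2\pi}$.

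\subsection{Measurement model}
A compact set $C\subset\real^2$ of area $A$ is partitioned into Borel sets
$W_1,\dots,W_N$ of positive area, and sensor $i$ is at $x_i\in W_i$. As in
\cite{DB09}, the logarithm of the power it receives is
\[
 z_i=f(s-x_i)+\sigma\xi_i,\qquad f(v)=\ln\frac{Pd_0}{d_0+|v|^\beta},
\]
where $P,d_0,\sigma>0$ and $\beta>2$ are known and the $\xi_i$ are independent
standard normal variables. The prior is uniform on $C$. We write $\Prob_s$ and
$\E_s$ when the source is at $s$.

\subsection{All-to-all and limited information MAP estimation}
Fix one sensor, and suppose that it has the readings of $m\ge3$ sensors, itself
included. Number these $1,\dots,m$ and put
\[
 W_0=C\setminus(W_1\cup\dots\cup W_m),\qquad D=\overline{W_1\cup\dots\cup W_m}.
\]
The MAP algorithm returns an index $j\in\{0,\dots,m\}$ that maximizes
\[
 \theta_j=\frac1A\int_{W_j}p(z_1,\dots,z_m\,|\,y)\,dy .
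\]
For $m=N$ this is the all-to-all algorithm of \cite{DB09}, and for $m<N$ it is
the limited communication algorithm. We treat the two together.

Let $j(s)\in\{0,\dots,m\}$ be the index with $s\in W_{j(s)}$, and define
\[
 e(s)=\Prob_s[\text{decision}\ne j(s)],\qquad
 \mathcal E=\int_Ce(s)\,ds,\qquad P_e=\mathcal E/A .
\]
MAP minimizes $\mathcal E$ among all decision rules. Since a rule is free to add
noise to its data, the minimum is nondecreasing in $\sigma$.

\subsection{Regular neighborhoods}
To obtain bounds that are uniform in $m$, we make non-collinearity quantitative.

\begin{assumption}[Regular neighborhood]\label{A}
There is $\kappa\ge1$ such that
\begin{enumerate}
\item[(a)] $W_i\subset B(x_i,\kappa)$ for $i\le m$, and every unit disc contains
at most $\kappa$ of $x_1,\dots,x_m$;
\item[(b)] $D$ has diameter at most $\kappa\sqrt m$, and three of
$x_1,\dots,x_m$ span a triangle of area at least $1/\kappa$;
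\item[(c)] for $y\in D$ and $\kappa\le r\le\sqrt m/\kappa$, the set
$D\cap B(y,r)$ contains a disc of radius $r/\kappa$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{R}
Every fixed neighborhood with three non-collinear sensors satisfies
Assumption~\ref{A} for large $\kappa$, because (c) is then empty. The $m$ cells
of a square or hexagonal grid that are nearest to a given cell satisfy it with
one $\kappa$ for all large $m$.
\end{remark}

Assumption~\ref{A} is in force in Sections~\ref{S-prel}--\ref{S-law}. The letters
$c$ and $K$ denote positive constants that may change from line to line. Unless
stated otherwise, these and the constants in $O(\cdot)$ depend only on $\beta$,
$d_0$ and $\kappa$. The parameter that governs all our results is
\[
 \tau=\sigma/\sqrt{\ln m}.
\]

\section{Preliminary properties of regular neighborhoods}\label{S-prel}
Let $F(y)=(f(y-x_i))_{i\le m}$, with Jacobian $F'$. Put $T=\nabla f\,\nabla f^T$
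and
\[
 J(y)=F'(y)^TF'(y)=\sum_{i\le m}T(y-x_i),
\]
so that $J/\sigma^2$ is the Fisher information. The function $f$ is $C^2$, with
$\nabla f(v)=-\beta|v|^{\beta-2}v/(d_0+|v|^\beta)$. Direct computation gives
\begin{gather}
 |\nabla f(v)|\le\frac K{1+|v|},\qquad
 \|\nabla^2f(v)\|\le\frac K{(1+|v|)^2},\qquad
 \|\nabla T(v)\|\le\frac K{(1+|v|)^3},\label{eq-f}\\
 \int_{B(0,r)}T(v)\,dv=\pi\beta^2\ln(1+r)\,I_2+O(1).\label{eq-T}
\end{gather}

\begin{lemma}[Size and smoothness of the information]\label{L-J}
On $\real^2$ we have $\|F'\|\le K\sqrt{\ln m}$, and both $F'$ and $J$ are
$K$-Lipschitz. If $W_1,\dots,W_m$ have unit area and cover $B(y,r)$, then both
eigenvalues of $J(y)$ lie between $\pi\beta^2\ln(1+r)-K$ and
$\frac12\pi\beta^2\ln m+K$.
\end{lemma}
\begin{proof}
By (a), at most $K(1+r)^2$ sensors lie within distance $r$ of any point. Hence
$\sum_i(1+|y-x_i|)^{-p}$ is at most $K\ln m$ for $p=2$ and at most $K$ for
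$p\ge3$. With \eqref{eq-f} this proves the first assertion. For unit areas, the
same estimate shows that $J(y)$ differs by $O(1)$ from
$\sum_i\int_{W_i}T(y-x)\,dx$. The union of the $W_i$ lies between $B(y,r)$ and
$B(y,\kappa\sqrt m)$, and $T\succeq0$, so \eqref{eq-T} applies.
\end{proof}

Thus the first derivative of $F$ grows with $m$ while the second stays bounded.
The next lemma, proved in the appendix, shows that the gain is global.

\begin{lemma}[Separation property]\label{L-sep}
If at least one of $y,s\in\real^2$ lies in $D$, then
\[
 |F(y)-F(s)|^2\ge c\,\ln m\;\ln^2(1+|y-s|).
\]
In particular $J\succeq c\,(\ln m)I_2$ on $D$.
\end{lemma}

We also need a standard consequence of Dudley's entropy bound and the
Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT}.

\begin{lemma}[On Gaussian fields]\label{L-gauss}
Let $S\subset\real^2$ have diameter at most $r$, let $y_0\in S$, and let
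$G:S\to\real^m$ be $L$-Lipschitz. With an absolute constant $K_0$, for all
$t\ge0$,
\[
 \Prob\Big[\sup_{y\in S}|\langle G(y)-G(y_0),\xi\rangle|>Lr(K_0+t)\Big]
 \le2e^{-t^2/2}.
\]
\end{lemma}

\section{Convergence of the algorithms at any noise level}\label{S-conv}
For a source at $s\in C$, the log-likelihood ratio is
\[
 X(y)=\ln\frac{p(z|y)}{p(z|s)}=\langle G(y),\xi\rangle-\tfrac12|G(y)|^2,\qquad
 G(y)=\frac{F(y)-F(s)}\sigma .
\]
Let $Y=\real^2$ if $s\in D$, and $Y=D$ otherwise. In both cases $Y$ contains
every $W_j$ with $0\le j\le m$ and $j\ne j(s)$. Put
$\psi(r)=\tau^{-2}\ln^2(1+r)$. By Lemmas~\ref{L-J} and~\ref{L-sep}, $G$ is
$(K/\tau)$-Lipschitz and $|G(y)|^2\ge c\,\psi(|y-s|)$ on $Y$. By concavity of
the logarithm,
\begin{equation}\label{eq-psi}
 \psi(r)\ge\ln^2(1+r/\tau)\qquad\text{if }\tau\le1 .
\end{equation}

\begin{lemma}[Upper bound for all wrong positions]\label{L-LR}
If $\tau\le1$, there is a random variable $\Xi$ with $\E_se^{\Xi/16}\le K$ such
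that $X(y)\le\Xi-c\,\psi(|y-s|)$ for all $y\in Y$. Moreover, for all $r\ge0$,
\begin{equation}\label{eq-tail}
 \int_{Y\setminus B(s,r)}e^{X}\le K\tau^2e^{\Xi-c\psi(r)}.
\end{equation}
\end{lemma}
\begin{proof}
Take $\Xi=\sup_Y(\langle G,\xi\rangle-\frac14|G|^2)$, so that the bound on $X$
holds. Tile the plane with squares of side $\tau$. In each square $S$ that meets
$Y$ choose $y_S\in S\cap Y$, and put $G_S=G(y_S)$ and
$U_S=\sup_S|\langle G-G_S,\xi\rangle|$. Lemma~\ref{L-gauss} gives
$\E e^{U_S/8}\le K$, and $|G|^2\ge\frac12|G_S|^2-K$ on $S$. By the
Cauchy--Schwarz inequality,
\[
 \E_se^{\Xi/16}\le K\sum_Se^{-|G_S|^2/128}\,
 \E e^{(\langle G_S,\xi\rangle+U_S)/16}\le K\sum_Se^{-|G_S|^2/256}.
\]
The last sum is at most $K$ by \eqref{eq-psi}, because $e^{-c\ln^2(1+u)}$ decays
faster than any power of $u$. For \eqref{eq-tail}, use
$2\psi(|y-s|)\ge\psi(r)+\ln^2(1+|y-s|/\tau)$ outside $B(s,r)$ and integrate.
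\end{proof}

We can now remove the small noise hypothesis from the elimination theorem of
\cite{DB09}.

\begin{theorem}[Elimination of wrong hypotheses at any noise level]\label{T-elim}
Let $s\in C$ and $0<\delta\le1$ satisfy $C\cap B(s,\delta)\subset W_{j(s)}$.
Suppose that $|C\cap B(s,r)|\ge r^2/\kappa$ for $r\le\delta$, as is the case when
$B(s,\delta)\subset C$. Then for every $\sigma>0$,
\[
 \Prob_s\Big[\sum_{j\ne j(s)}\theta_j\le\epsilon\,\theta_{j(s)}\Big]
 \ge1-K\epsilon,\qquad\text{where }\ \epsilon=m^{-c\delta^2/\sigma^2}.
\]
In particular $e(s)\le Km^{-c\delta^2/\sigma^2}$.
\end{theorem}
\begin{proof}
Since $\epsilon=e^{-c\delta^2/\tau^2}$, the claim is trivial for $\tau>\delta$ if
$K$ is large. Let $\tau\le\delta$ and $B=C\cap B(s,\tau)$. Then
\begin{equation}\label{eq-Lambda}
 \sum_{j\ne j(s)}\frac{\theta_j}{\theta_{j(s)}}\le\Lambda:=
 \int_{Y\setminus B(s,\delta)}e^X\Big/\int_Be^X .
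\end{equation}
By Jensen's inequality the denominator is at least $\kappa^{-1}\tau^2e^{\bar X}$,
where $\bar X$ is the average of $X$ over $B$. As $|G|\le K$ on $B$, the variable
$\bar X$ is Gaussian with mean at least $-K$ and variance at most $K$. By
\eqref{eq-tail}, $\Lambda\le Ke^{\Xi-\bar X-c\psi(\delta)}$. Using
$\psi(\delta)\ge c\delta^2/\tau^2$ and Cauchy--Schwarz, we get
\begin{equation}\label{eq-mom}
 \E_s\Lambda^{1/32}\le Km^{-c_1\delta^2/\sigma^2}
\end{equation}
for a constant $c_1>0$. Markov's inequality gives the claim with $c=c_1/2$.
\end{proof}

On a fixed network, averaging $k$ independent values of each $z_i$ replaces
$\sigma^2$ by $\sigma^2/k$ and makes the bound summable in $k$. With
Remark~\ref{R}, this recovers the convergence of both algorithms of \cite{DB09}
for every source interior to a region. In the next theorem nothing is averaged.

\begin{theorem}[Almost sure convergence and exact exponent]\label{T-as}
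Fix $\sigma>0$. Let $(x_i,W_i)_{i\ge1}$ be sensors and disjoint regions whose
first $m$, in any environment containing them, satisfy Assumption~\ref{A} with
the same $\kappa$ for all large $m$. Let $W_1$ be convex, $s\in W_1$ and
$\delta=\dist(s,\partial W_1)>0$. Each sensor takes one reading.
\begin{enumerate}
\item[(i)] Almost surely, MAP applied to the first $m$ readings is correct for
all large $m$.
\item[(ii)] If the regions have unit area and $W_1,\dots,W_m$ cover
$B(s,\sqrt m/\kappa)$ for large $m$, then
\[
 e(s)=m^{-\pi\beta^2\delta^2/(4\sigma^2)+o(1)}\qquad\text{as }m\to\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\delta'=\min(1,\delta/2)$ and take $m$ so large that $\tau\le\delta'$.
Let $B=B(s,\tau)$. For $n\ge m$, let $\Lambda_n$ be the ratio in
\eqref{eq-Lambda}, with $\delta'$ in place of $\delta$ and with this fixed $B$,
computed from the first $n$ readings. An error at stage $n$ forces
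$\Lambda_n\ge1$.

Let $\Prob_B$ be the law of the readings when the source is uniform on $B$.
Under this law the conditional expectation of $\Lambda_{n+1}$ given
$z_1,\dots,z_n$ is $\Lambda_n$, by Tonelli's theorem. So $\min(1,\Lambda_n)$ is a
supermartingale, and
\[
 \Prob_B[\Lambda_n\ge1\text{ for some }n\ge m]\le\E_B\min(1,\Lambda_m).
\]
Now consider only the first $m^2$ readings. For these we still have $|G|\le K$ on
$B$. For $y\in B$, both $\chi^2$-divergences between $\Prob_s$ and $\Prob_y$
equal $e^{|G(y)|^2}-1\le K$. By convexity the bound persists with $\Prob_B$ in
place of $\Prob_y$. Hence every $[0,1]$-valued function $U$ of these readings
satisfies $\E_sU\le K(\E_BU)^{1/2}$ and $\E_BU\le K(\E_sU)^{1/2}$. Together with
\eqref{eq-mom} this yields
\[
 \Prob_s\big[\text{error at some stage }n\in[m,m^2]\big]
 \le K\big(\E_s\min(1,\Lambda_m)\big)^{1/4}\le Km^{-c\delta'^2/\sigma^2}.
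\]
Apply the Borel--Cantelli lemma along $m=2^{2^k}$.

(ii) Put $\gamma=\frac12\pi\beta^2\ln m$ and $\hat h=\sigma F'(s)^T\xi/\gamma$. By
Lemma~\ref{L-J}, $J(s)=\gamma I_2+O(1)$, so $\hat h$ is centered Gaussian with
covariance $\sigma^2\gamma^{-1}(I_2+o(1))$. Fix
$q>\pi\beta^2(\delta+1)^2/(4\sigma^2)$. By \eqref{eq-tail} and Markov's
inequality there is $R\ge\delta+2$, independent of $m$, such that for large $m$
the integral of $e^X$ outside $B(s,R)$ is at most $m^{-q}$, except with
probability $m^{-q}$.

In the rest of this proof, implied constants may also depend on $R$, $\sigma$
and a fixed $\varepsilon\in(0,\frac14\min(1,\delta))$. On $|h|\le R$ the map
$h\mapsto F(s+h)-F(s)-F'(s)h$ is $KR$-Lipschitz. By Lemma~\ref{L-gauss}, except
with probability $o(m^{-q})$,
\[
 X(s+h)=\frac\gamma{2\sigma^2}\big(|\hat h|^2-|h-\hat h|^2\big)+O(\gamma^{3/4})
 \qquad\text{for all }|h|\le R .
\]
Suppose that neither exception occurs and that $|\hat h|\le R-1$. The integral of
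$e^X$ over $B(s+\hat h,\varepsilon)$ is at least
$\exp(\gamma|\hat h|^2/(2\sigma^2)-O(\gamma^{3/4}))$. The integral over the rest
of the plane is smaller by a power of $m$. This disc lies in $C$ and meets at
most $K$ regions, so for large $m$ MAP returns one of those regions.

Let $\nu$ be the unit vector from $s$ toward a nearest point of $\partial W_1$.
By convexity, $W_1$ lies in the half-plane $(y-s)\cdot\nu\le\delta$. Outside the
two exceptions, MAP is therefore correct if $|\hat h|<\delta-\varepsilon$, and
wrong if $\hat h\in B((\delta+3\varepsilon)\nu,\varepsilon)$. The Gaussian law of
$\hat h$ now gives
\[
 m^{-\pi\beta^2(\delta+2\varepsilon)^2/(4\sigma^2)+o(1)}\le e(s)\le
 m^{-\pi\beta^2(\delta-\varepsilon)^2/(4\sigma^2)+o(1)} .
\]
Let $\varepsilon\to0$.
\end{proof}

For large $\sigma$ the probabilities in (ii) are not summable. Part (i) shows
that only finitely many errors occur even then.

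\section{Probability of error}\label{S-law}
We now average over the source position. In this section $C$ is convex. The
\emph{interface} $\Gamma$ is the set of points that lie in the closures of two of
$W_0,\dots,W_m$. Suppose that $\Gamma$ is covered by at most $\kappa m$ segments
in $D$, called \emph{edges}, each of length at most $\kappa$. For $y$ on an edge
with unit normal $\nu$, put
\[
 a(y)=\big(\nu^TJ(y)^{-1}\nu\big)^{1/2},\qquad\text{and let}\qquad
 \mathcal L=\sigma\sqrt{2/\pi}\sum_{\text{edges }I}\int_Ia\,d\ell ,
\]
where $\ell$ is length. By Lemmas~\ref{L-J} and~\ref{L-sep},
$c\tau\le\sigma a\le K\tau$. We write $\lambda=\ln(1/\tau)$ and
$\rho=\tau\lambda$, and we use repeatedly that $e^{-c\lambda^2}\le K\tau$.

\begin{lemma}[Upper bound for polygonal interfaces]\label{L-up}
Let $b$ be the total length of the parts of the edges within distance $3\rho$ of
$\partial C$. If $\tau\le c$, then MAP satisfies
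$\mathcal E\le\mathcal L+Km\rho^2+K\tau b$.
\end{lemma}
\begin{proof}
It suffices to bound $\mathcal E$ for the rule that returns $j(\hat y)$, where
$\hat y$ is a measurable maximizer of the likelihood over $C$. Since
$X(\hat y)\ge X(s)=0$, Lemma~\ref{L-LR} gives
\begin{equation}\label{eq-ML}
 \Prob_s\big[\hat y\in Y,\ |\hat y-s|\ge r\big]\le Ke^{-c\psi(r)} .
\end{equation}
If the rule errs, then $\hat y\in Y$ and the segment $[s,\hat y]$ meets $\Gamma$.

The points of $C$ at distance at least $3\rho$ from $\partial C$ form a convex
set. Each edge therefore splits into at most one \emph{inner} segment, lying in
this set, and at most two \emph{outer} segments. For any such segment $I$ let
\[
 q_I(s)=\Prob_s\big[\hat y\in Y,\ [s,\hat y]\cap I\ne\emptyset\big]
 \le Ke^{-c\psi(\dist(s,I))}.
\]
Then $e\le\sum_Iq_I$. By \eqref{eq-psi}, $\int_Cq_I\le K\tau(\ell(I)+\tau)$, so
the outer segments contribute at most $K\tau b+Km\tau^2$.

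Let $I$ be an inner segment. As $\psi(\rho)\ge c\lambda^2$, the sources farther
than $\rho$ from $I$ contribute at most $K\tau^2$ to $\int q_I$. Those within
$\rho$ of an endpoint contribute at most $2\pi\rho^2$. The remaining ones have
the form $s=y+t\nu$ with $y\in I$ and $|t|\le\rho$.

Fix such an $s$. Apply \eqref{eq-ML}, and apply Lemma~\ref{L-gauss} to the
columns of $F'$ on $B(y,2\rho)$. At a cost of $K\tau$ in $q_I(s)$, we may then
assume that
\[
 |\hat y-s|\le\rho\qquad\text{and}\qquad
 |(F'(\hat y)-F'(y))^T\xi|\le K\rho\lambda .
\]
In that case $\hat y$ is interior to $C$, so
$F'(\hat y)^T(F(\hat y)-F(s))=\sigma F'(\hat y)^T\xi$. By Lemma~\ref{L-J} the
left side is $J(y)(\hat y-s)+O(\rho^2\sqrt{\ln m})$. The right side is
$\sigma F'(y)^T\xi+O(\rho^2\sqrt{\ln m})$, because
$\sigma\lambda=\rho\sqrt{\ln m}$. Multiplying by $\nu^TJ(y)^{-1}$, we get
\[
 \nu\cdot(\hat y-s)=\sigma a(y)\zeta+O(\rho^2),
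\]
where $\zeta=\nu^TJ(y)^{-1}F'(y)^T\xi/a(y)$ is standard normal. For $[s,\hat y]$
to meet $I$, this displacement must be at least $|t|$ in the direction of $I$.
Thus
\[
 q_I(y+t\nu)\le Q\Big(\frac{|t|-K\rho^2}{\sigma a(y)}\Big)+K\tau .
\]
The integral over $|t|\le\rho$ is at most $\sigma\sqrt{2/\pi}\,a(y)+K\rho^2$.
Integrate over $y\in I$ and sum over $I$.
\end{proof}

For convex regions, such as Voronoi cells, this bound is exact to first order.

\begin{theorem}[Error law and convergence threshold]\label{T-law}
Let $C$ and all $N$ regions be convex. Suppose that each region has diameter at
most $2\kappa$ and contains a disc of radius $1/\kappa$. If $\tau\le c$, then MAP
satisfies
\[
 P_e=\big(1+O(\tau\ln^2\tau)\big)\,\frac\sigma A\sqrt{\frac2\pi}
 \int_\Gamma\big(\nu^TJ^{-1}\nu\big)^{1/2}d\ell .
\]
For every $\sigma>0$,
\[
 c\min(1,\tau)\le\mathcal E/|D|\le K\min(1,\tau).
\]
In particular, along any sequence of such networks with a common $\kappa$, the
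all-to-all algorithm has $P_e\to0$ if and only if $\sigma^2/\ln N\to0$.
\end{theorem}
\begin{proof}
\emph{Geometry.} Take as edges the nonempty sets
$\overline{W_i}\cap\overline{W_k}$ with $1\le i\le m$ and $i<k\le N$. They are
segments or points, and their union is $\Gamma$. Comparing areas shows that each
region touches at most $K$ others, so there are at most $Km$ edges. Also
$cm\le|D|\le Km$.

The closure of a region contains the triangle spanned by any of its edges and the
center of its inner disc. The base angles of this triangle have sine at least
$1/(2\kappa^2)$. This has the following consequence.
\begin{itemize}
\item[$(*)$] If $y$ lies on an edge at distance at least $r>0$ from both ends,
then $B(y,cr)$ is covered by the closures of the two adjacent regions, one on
each side, and meets no other edge.
\end{itemize}
In particular $b\le Km\rho$. Next, for $1\le i\le m$, join the inner disc of $W_i$
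to that of another region by parallel segments. Each of them meets
$\Gamma\cap\overline{W_i}$, so this set has length at least $2/\kappa$. Hence
$cm\le\ell(\Gamma)\le Km$ and $cm\tau\le\mathcal L\le Km\tau$. Lemma~\ref{L-up},
applied with a larger $\kappa$, gives
$\mathcal E\le(1+K\tau\lambda^2)\mathcal L$.

\emph{Lower bound.} On an edge $I$ put $w(y)=J(y)^{-1}\nu/a(y)^2$, so that
$w\cdot\nu=1$ and $|F'(y)w|=1/a$. The matrix $J/\ln m$ is $K$-Lipschitz and has
eigenvalues in $[c,K]$ on $I$. So $|w|\le K$ and $w$ is $K$-Lipschitz.

Remove a length $K_1\rho$ from each end of $I$ and call what remains $I'$. For
small $\rho$, the map $(y,t)\mapsto y+tw(y)$ is injective on
$I'\times[-\rho,\rho]$ and has Jacobian $1+O(\rho)$. If the constant $K_1$ is
large, $(*)$ shows that the images for different edges are disjoint subsets of
$C$, and that $j(y+tw)\ne j(y-tw)$ for $0<t\le\rho$. By Lemma~\ref{L-J},
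\[
 |F(y+tw)-F(y-tw)|\le2t/a+Kt^2\le2t(1+K\rho)/a .
\]
In any test between two Gaussians with covariance $\sigma^2I_m$ and means a
distance $d$ apart, the two error probabilities add up to at least
$2Q(d/(2\sigma))$. Applying this to each pair $y\pm tw$ gives
\[
 \mathcal E\ge(1-K\rho)\sum_I\int_{I'}\int_0^\rho
 2Q\Big(\frac{t(1+K\rho)}{\sigma a}\Big)dt\,d\ell\ \ge\ \mathcal L-Km\tau\rho .
\]
In the last step, $\rho/(\sigma a)\ge c\lambda$ allows the $t$-integral to be
extended to infinity with relative error $O(\tau)$, and the removed ends account
for $O(m\tau\rho)$. This proves the first formula, and the two-sided bound for
$\tau\le c$.

For $\tau>c$, the lower bound follows from monotonicity in $\sigma$. The upper
bound follows because the rule that always returns $0$ has $\mathcal E\le|D|$.
Finally, $|D|=A$ when $m=N$.
\end{proof}

\section{Optimal sensor positions and localization regions}\label{S-opt}
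Fix a compact convex set $C_1$ of unit area with the origin in its interior. Let
$C=\sqrt N\,C_1$ and $m=N$. A \emph{design} consists of any $N$ sensor positions
in the plane and any partition of $C$ into $N$ Borel sets of unit area. Some
constraint on the areas is needed, since otherwise one region could fill almost
all of $C$. That the common area is one is only a choice of unit, which rescales
$d_0$. Let $P^*(N,\sigma)$ be the infimum of $P_e$ over all designs and decision
rules. Assumption~\ref{A} is \emph{not} imposed, and constants may depend on
$C_1$.

The regions may now have no boundary of finite length. We therefore extract a
substitute for the perimeter from the decision rule itself.

\begin{lemma}[Error controls a smoothed perimeter]\label{L-grad}
For any design and any deterministic rule with values in $\{1,\dots,N\}$, there
are $C^1$ functions $v_1,\dots,v_N:\real^2\to[0,1]$ such that, for every $y\in C$
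and every positive definite $M\succeq J(y)$,
\[
 \sum_j|v_j(y)-\one_{W_j}(y)|\le\pi e(y),\qquad
 \sigma\sum_j|M^{-1/2}\nabla v_j(y)|\le\sqrt{2\pi}\,e(y).
\]
\end{lemma}
\begin{proof}
Let $p_j(y)=\Prob_y[\text{decision}=j]$. On $C$ we have
$\sum_j|p_j-\one_{W_j}|=2e$. If $p_j$ is identically $0$ or $1$, take $v_j=p_j$.
Otherwise $p_j(y)=g(F(y)/\sigma)$, where $g(\mu)=\Prob[\mu+\xi\in E]\in(0,1)$ for
a Borel set $E$. For a unit vector $n$,
\[
 \partial_ng(\mu)=\E\big[\langle n,\xi\rangle\one_E(\mu+\xi)\big]
 \le\varphi(\Phi^{-1}(g(\mu))),
\]
because among events of given probability the expectation is largest for
$\{\langle n,\xi\rangle>t\}$. So $\Phi^{-1}\circ g$ is $1$-Lipschitz. It follows
that $u_j=\Phi^{-1}(p_j)$ satisfies
$\sigma|h\cdot\nabla u_j|\le|F'h|\le|M^{1/2}h|$ for all $h$, that is,
$\sigma|M^{-1/2}\nabla u_j|\le1$. Define
\[
 v_j=\sqrt{\pi/2}\int_{-\infty}^{u_j}Q(|t|)\,dt .
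\]
Since $Q(|u_j|)=\min(p_j,1-p_j)\le|p_j-\one_{W_j}|$, the second inequality
follows. As a function of $p_j$, the quantity $v_j$ increases from $0$ to $1$ with
derivative $\sqrt{\pi/2}\,Q(|u_j|)/\varphi(u_j)\le\pi/2$. Hence
$|v_j-\one_{W_j}|\le\frac\pi2|p_j-\one_{W_j}|$, which gives the first.
\end{proof}

The honeycomb theorem \cite[Theorem 1-B]{Ha} states the following. If
$R_1,R_2,\dots$ are disjoint sets of finite perimeter in a bounded part of the
plane, each of area at most one, then the union of their measure-theoretic
boundaries has length at least $12^{1/4}\sum_j|R_j|$. In the appendix we deduce a
version for approximate partitions.

\begin{lemma}[Honeycomb bound for approximate partitions]\label{L-hex}
Let $0<\varepsilon<1$ and let $S$ be an open square of side $L=5/\varepsilon^2$.
There is $\eta>0$, depending only on $\varepsilon$, with the following property.
Suppose that finitely many Borel sets $V_j$, possibly empty and of area at most
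one, partition $S$. Suppose that $C^1$ functions $v_j:S\to[0,1]$ satisfy
$\sum_j\int_S|v_j-\one_{V_j}|\le\eta$. Then
\[
 \frac12\sum_j\int_S|H\nabla v_j|\ge(12^{1/4}-\varepsilon)L^2
\]
for every symmetric positive definite $H$ with $\det H=1$ and
$\|H\|\le1/\varepsilon$.
\end{lemma}

\begin{theorem}[Optimality of hexagonal regions]\label{T-opt}
Let $N\to\infty$, with $\sigma>0$ depending on $N$ in any way. If
$\sigma^2/\ln N\to0$, then
\[
 P^*(N,\sigma)=\Big(\frac{2\cdot12^{1/4}}{\pi}+o(1)\Big)
 \frac{\sigma}{\beta\sqrt{\ln N}} .
\]
This value is attained by MAP with one sensor in each region, where all but
$O(\sqrt N)$ of the regions are regular hexagons. If $\sigma^2/\ln N\not\to0$,
then $P^*(N,\sigma)\not\to0$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} From a tiling by regular hexagons of unit area keep those
contained in $(\sqrt N-1)C_1$, and put sensors at their centers. The rest $U$ of
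$C$ satisfies
\[
 C\setminus(\sqrt N-1)C_1\subset U\subset C\setminus(\sqrt N-K)C_1 ,
\]
and its area is an integer of size $O(\sqrt N)$. Cut $U$ into pieces of unit area
by rays from the origin, and put a sensor in each piece. By the first inclusion,
each piece subtends an angle $O(N^{-1/2})$. By the second, and since the radial
function of $C_1$ is Lipschitz, each piece has bounded diameter.

Assumption~\ref{A} then holds with $\kappa$ independent of $N$. Part (a) follows
from the unit areas and bounded diameters, and (b) from three mutually adjacent
hexagons. For (c), shrink $C$ toward $y$ until its diameter is $r$.

The interface is covered by the sides of the hexagons and $O(\sqrt N)$ radial
segments of bounded length. A hexagon has perimeter $2\cdot12^{1/4}$, so these
edges have total length $12^{1/4}N+O(\sqrt N)$. Their parts within distance
$\sqrt N/\ln N$ of $\partial C$ have length $o(N)$, and $\sigma a\le K\tau$ there.
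Elsewhere Lemma~\ref{L-J} gives $a=(1+o(1))(\frac12\pi\beta^2\ln N)^{-1/2}$. Since
$\rho^2=o(\tau)$ and $b=o(N)$, Lemma~\ref{L-up} gives the upper bound.

\emph{Lower bound.} It suffices to consider MAP on a sequence of designs with
$P_e\to0$. Fix a small $\varepsilon>0$, and take $L$ and $\eta$ from
Lemma~\ref{L-hex}. Choose $(1-o(1))N/L^2$ disjoint open squares $S$ of side $L$ in
$C$. Let $\bar J_S$ be the average of $J$ over $S$, and put
$\omega_S=\sup_S\|J-\bar J_S\|$.

We need two estimates that hold wherever the sensors are. Splitting $C$ at
distance $\sqrt N$ from $x_i$ and using \eqref{eq-f} and \eqref{eq-T}, we get
$\int_C\tr T(y-x_i)\,dy\le\pi\beta^2\ln N+K$. Also, by \eqref{eq-f},
$\omega_S\le KL\sum_i(1+\dist(x_i,S))^{-3}$. Summing over sensors and squares,
\[
 L^2\sum_S\tr\bar J_S\le N(\pi\beta^2\ln N+K),\qquad\sum_S\omega_S\le KLN .
\]
Define $M_S=\bar J_S+(\omega_S+\varepsilon\ln N)I_2$. Then $M_S\succeq J$ on $S$,
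and the average of $\tr M_S$ over the squares is at most
$(\pi\beta^2+2\varepsilon+o(1))\ln N$.

Call $S$ \emph{good} if $\tr M_S\le\varepsilon^{-1}\ln N$ and
$\pi\int_Se\le\eta$. By Markov's inequality and $P_e\to0$, the good squares form
a fraction at least $1-K\varepsilon-o(1)$ of all squares. On a good square,
$H=(\det M_S)^{1/4}M_S^{-1/2}$ has determinant one and norm at most
$\varepsilon^{-1/2}$. Moreover $(\det M_S)^{1/2}\le\frac12\tr M_S$.
Lemmas~\ref{L-grad} and~\ref{L-hex}, with $V_j=W_j\cap S$, give
\[
 \int_Se\ge\frac{\sigma(\det M_S)^{-1/4}}{\sqrt{2\pi}}\sum_j\int_S|H\nabla v_j|
 \ge\frac{2\sigma(12^{1/4}-\varepsilon)L^2}{\sqrt{\pi\tr M_S}} .
\]
Sum over the good squares and apply Jensen's inequality to $t\mapsto t^{-1/2}$:
\[
 P_e\ge\big(1-K\varepsilon-o(1)\big)^{3/2}\,
 \frac{2\sigma(12^{1/4}-\varepsilon)}{\sqrt{\pi(\pi\beta^2+2\varepsilon)\ln N}} .
\]
Let $N\to\infty$ and then $\varepsilon\to0$.

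\emph{Necessity.} Suppose that along a subsequence $\tau$ stays bounded away from
zero while $p=P^*(N,\sigma)\to0$. Lower $\sigma$ until $\tau=\max(\sqrt p,1/N)$.
This does not increase $P^*$, so the lower bound just proved gives
$p\ge c\max(\sqrt p,1/N)$ for large $N$. That contradicts $p\to0$.
\end{proof}

The optimal constant is $2\cdot12^{1/4}/\pi\approx1.185$. It depends neither on
$d_0$, nor on the sensor density, nor on the shape of $C_1$. For comparison,
Theorem~\ref{T-law} and Lemma~\ref{L-J} give $4/\pi\approx1.273$ for a square
environment divided into unit squares.

\section{Conclusion}\label{S-conc}
The convergence of regional MAP localization is governed by $\sigma^2/\ln m$,
where $m$ is the number of readings available to the deciding sensor. Letting the
noise vanish is one way to make this ratio small, and enlarging the neighborhood
is another. For large networks of equal-area regions, no design improves on the
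threshold or on the leading constant of the honeycomb.

The gain from distant sensors is slow, and it relies on the model of \cite{DB09},
in which shadowing is independent and receivers have no noise floor. Infinite
networks with additive receiver noise are studied in \cite{BN}. The $o(1)$ in
Theorem~\ref{T-opt} is not quantified, because Lemma~\ref{L-hex} is proved by
compactness. We have not determined the best design for a given finite $N$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L-sep}]
By symmetry let $s\in D$. Write $y=s+hu$ with $h>0$ and $|u|=1$. Let $m_0$ be a
large constant, and suppose first that $m\ge m_0$.

We claim that, for $8\kappa^2\le r\le\sqrt m/\kappa$, at least $cr^2$ sensors $x$
satisfy
\begin{equation}\label{eq-count}
 |x-s|\le r,\qquad|u\cdot(x-s)|\ge r/(2\kappa).
\end{equation}
Take the disc provided by (c), and move its center by $3r/(4\kappa)$ in the
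direction $u$ or $-u$, whichever increases $|u\cdot(\,\cdot-s)|$ by that amount.
The disc of radius $r/(4\kappa)$ about the new center lies in $D$, and its points
satisfy \eqref{eq-count}. The concentric disc of half that radius is covered by
the discs $B(x_i,\kappa)$. At least $(r/(8\kappa^2))^2$ of them meet it, and their
centers lie in the disc of radius $r/(4\kappa)$. This proves the claim.

Let $h\le m^{1/4}$. There are at least $c\ln m$ radii $r=(4\kappa)^k$ between
$8\kappa^2m^{1/4}$ and $\sqrt m/\kappa$, and the sets of sensors satisfying
\eqref{eq-count} for these radii are disjoint. For such a sensor $x$ and
$y'\in[s,y]$, the number $u\cdot(y'-x)$ has constant sign and modulus at least
$r/(4\kappa)\ge1$, while $|y'-x|\le2r$. The formula for $\nabla f$ gives
$|f(y-x)-f(s-x)|\ge ch/r$. Each radius thus contributes at least $ch^2$ to
$|F(y)-F(s)|^2$, and $h\ge\ln(1+h)$.

Let $h>m^{1/4}$, and use the claim with $r=m^{1/8}$. At least
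$cm^{1/4}\ge c\ln m$ sensors satisfy $|s-x|\le\sqrt h$ and $|y-x|\ge h/2$. For
each of them,
\[
 f(s-x)-f(y-x)\ge\ln\frac{(h/2)^\beta}{d_0+h^{\beta/2}}\ge c\ln(1+h).
\]

It remains to treat $m<m_0$. We use only the three sensors in (b), which are
within distance $K$ of $s$. If $h$ exceeds a large constant, any one of them gives
$f(s-x)-f(y-x)\ge c\ln(1+h)$. For bounded $h$ we show that
$\sum|f(y-x)-f(s-x)|^2\ge ch^2$, where the sum is over the three sensors.

If this fails, translate so that $s=0$ and take a convergent sequence of
configurations along which the sum divided by $h^2$ tends to zero. The limiting
sensors are non-collinear by (b). If the limit of $h$ is positive, each of them is
equidistant from $s$ and $y$, so they are collinear. If the limit is zero, each
satisfies $u\cdot\nabla f(s-x)=0$, hence $u\cdot(s-x)=0$, and again they are
collinear. Both cases are impossible.

The bound on $J$ follows by letting $y\to s$.
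\end{proof}

\begin{proof}[Proof of Lemma~\ref{L-hex}]
We use standard facts on $BV$ functions and on partitions of finite perimeter
\cite[Chapter 3 and Theorem 4.17]{AFP}. Suppose that the conclusion fails for data
$(V_j^n,v_j^n,H_n)$ with $\eta_n\to0$. Order the $V_j^n$ by decreasing area, and
append empty sets and zero functions. Since $|H_nh|\ge\varepsilon|h|$, the sums
$\sum_j\int_S|\nabla v_j^n|$ are bounded by a constant $K_\varepsilon$.

By $BV$ compactness and a diagonal argument, we may assume that $H_n\to H$ and
that $v_j^n$ converges in $L^1(S)$ for each $j$. The functions $\one_{V_j^n}$ have
the same limits. These limits are therefore indicators of sets $R_j$ of area at
most one, which we may take to be disjoint. By lower semicontinuity and Fatou's
lemma,
\begin{equation}\label{eq-lsc}
 \frac12\sum_j\int_S|H\nabla\one_{R_j}|\le(12^{1/4}-\varepsilon)L^2 ,
\end{equation}
where the gradients are understood as measures.

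We check that no area is lost in the limit. By the coarea formula there are levels
$t_j^n\in(\frac13,\frac23)$ such that $E_j^n=\{v_j^n>t_j^n\}$ has perimeter in $S$
at most $3\int_S|\nabla v_j^n|$. Also $\sum_j|E_j^n\triangle V_j^n|\le3\eta_n$. For
large $n$ we have $|E_j^n|\le1+3\eta_n\le L^2/2$, so the relative isoperimetric
inequality in the square gives $|E_j^n|^{1/2}\le K\int_S|\nabla v_j^n|$. For $j>k$
the ordering gives $|E_j^n|\le L^2/k+3\eta_n$. Hence
\[
 \sum_{j>k}|V_j^n|\le3\eta_n+KK_\varepsilon\big(L^2/k+3\eta_n\big)^{1/2}.
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that $\sum_j|R_j|=L^2$.

The map $y\mapsto H^{-1}y$ preserves area. The sets $H^{-1}R_j$ therefore have
area at most one and partition, up to a null set, a parallelogram of area $L^2$.
Its perimeter is at most $4L/\varepsilon$, since $\|H^{-1}\|=\|H\|$. The left side
of \eqref{eq-lsc} is the length of the union of their boundaries inside the
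parallelogram, because almost every such boundary point belongs to exactly two of
the sets. The union of all their boundaries thus has length at most
\[
 (12^{1/4}-\varepsilon)L^2+4L/\varepsilon<12^{1/4}L^2 ,
\]
which contradicts the honeycomb theorem.
\end{proof}

\end{document}
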